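# Greedy fault localization: A short proof of Flock's accuracy guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Flock locates lossy links in a datacenter network by greedily maximizing a likelihood. Harsh, Meng, Agrawal and Godfrey showed that it returns exactly the failed links, with high probability, when traffic is $(1/\alpha)$-skewed, at most $\alpha/2$ links fail, every link carries enough packets, and the model parameters satisfy $5p_g<p_b<0.05$. We give a short proof that compares each good link with a single failed link. It needs no numerical inequality and no recursion on a reduced network, and its only outside tool is Hoeffding's inequality. The same lines give an explicit packet threshold and allow $\theta\alpha$ failures for any $\theta<1-p_g/p_b$.

## 1 Introduction

A datacenter link can lose packets without reporting it. Operators must then work backwards from the losses seen by end hosts. This is difficult because a healthy link looks lossy whenever it shares traffic with a faulty one.

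Flock [5] scores each set of suspect links by its likelihood and grows the set one link at a time. The main theorem of [5] (Theorem 2) says that this search finds exactly the failed links, provided no two links share too much of their traffic.

In this paper, we prove that theorem by a direct comparison. For each good link, we pick the failed link that causes it the most apparent loss, and we bound both scores in terms of a common number of packets. The constant that makes the original proof delicate then cancels.

Our contributions are the following:

- **A short proof.** One argument covers every iteration of the search and its termination, including sampling noise and the prior. It consists of the likelihood calculation in §3.2 and the proof in §A.1.
- **A wider guarantee.** For $\alpha/2$ failures, $2p_g<p_b$ suffices. In the parameter range of [5], the search tolerates $4\alpha/5$ failures (§4).
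- **Limits of the hypotheses.** Our bound on the number of failures is optimal up to a factor $1-p_g$. We also show that the bound $p_g$ on good links must hold per route, as it does in the proof in [5], and not merely per link (§4).

## 2 Background and Motivation

### 2.1 Problem setup and goals

We work in the setting of [5, §4.2]. The network has $n$ links and carries a fixed set of packets, each with a known route. Link $l$ drops a packet with an unknown probability $q_l$, independently over links and packets. We observe which packets are lost. The goal is to recover the set $H^*$ of *failed* links. All other links are *good*, and we write $K=|H^*|$.

Let $T(l)$ be the number of packets whose route contains $l$, and $T(l,l')$ the number whose route contains both $l$ and $l'$. Let $T_{\min}=\min_l T(l)$.

**Definition 1** ([5]). Traffic is *$(1/\alpha)$-skewed* if $T(l,l')\le T(l)/\alpha$ for every ordered pair of distinct links $l,l'$.

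**Definition 2.** Drop probabilities are *$(p_g,p_b)$-separated* if $q_f\ge p_b$ for every failed link $f$, and on every route the good links together drop a packet with probability at most $p_g$.

**The bound on good links.** The theorem in [5] is worded as a bound $p_g$ on each good link. Its proof makes the meaning precise by taking $p_g$ to be at least the maximum route length times the maximum drop rate of a good link. That assumption implies the route condition in Definition 2, so our setting contains the one used there. A condition of this kind is needed: with only a per-link bound, the statement is false (Proposition 1(a)).

### 2.2 Existing proof

The proof in [5, Appendix A] has four parts.

1. A lemma asserts that a certain ratio of logarithms $\mu$, defined in §3.2, satisfies $2\mu<p_b$ whenever $5p_g<p_b\le0.05$. Its verification is left to differentiation or plotting. The inequality is nearly tight: $2\mu\approx0.04997$ at $(p_g,p_b)=(0.01,0.05)$.
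2. A second lemma bounds the loss on a route. Together, the lemmas show that a failed link has the best expected score in the first iteration.
3. The chosen link and its traffic are deleted, the skew of the remaining network is recomputed, and the argument is repeated.
4. A Chernoff bound shows that the search stops. The earlier choices are analyzed in expectation only.

The first lemma is needed because the comparison discards the evidence that a good link's own packets give in its favor. We keep that evidence.

## 3 Flock's Inference

### 3.1 Inference model

The model has parameters $0<p_g<p_b<1$ and a prior $0<\rho<1$. A *hypothesis* $H$ is a set of links, with prior weight $\rho^{|H|}(1-\rho)^{n-|H|}$. Under $H$, packets are lost independently, with probability $p_b$ if their route meets $H$ and $p_g$ otherwise. Let $LL(H)$ be the logarithm of the prior weight times the probability of the observations. The choice $\rho=1/2$ gives plain maximum likelihood.

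### 3.2 Inference algorithm

**Greedy search.** Start from $H=\emptyset$. Among the links $l\notin H$, find one with the largest gain $\Delta_H(l)=LL(H\cup\{l\})-LL(H)$, breaking ties arbitrarily. If this gain is positive, add the link and repeat. Otherwise, or if no link remains, return $H$. Flock's joint likelihood exploration speeds up this search without changing its output [5, §3.3].

**The gain of a link.** Fix $H$ and $l\notin H$. Let $t_l$ be the number of packets whose route contains $l$ and avoids $H$, and let $d_l$ be the number of these that are lost. Adding $l$ changes the likelihood of these packets only. Hence, as in [5],

$$
\Delta_H(l)=d_l\ln\frac{p_b}{p_g}+(t_l-d_l)\ln\frac{1-p_b}{1-p_g}+c=\lambda s_l+c, \tag{1}
$$

where $s_l=d_l-\mu t_l$ is the *score* of $l$, and

$$
c=\ln\frac{\rho}{1-\rho},\qquad
\lambda=\ln\frac{p_b(1-p_g)}{p_g(1-p_b)}>0,\qquad
\mu=\frac1\lambda\ln\frac{1-p_g}{1-p_b}.
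$$

With $w(x)=1/(x(1-x))$, we have $\lambda=\int_{p_g}^{p_b}w(x)\,dx$ and $\lambda\mu=\int_{p_g}^{p_b}x\,w(x)\,dx$. So $\mu$ is a weighted average of the points of $(p_g,p_b)$, and

$$
p_g<\mu<p_b .
$$

We need nothing else about $\mu$.

## 4 Accuracy Analysis

Fix $0<\theta<1-p_g/p_b$, and define the margin

$$
\varepsilon=\tfrac12\min\{\,\mu-p_g,\ \ p_b-\mu,\ \ (1-\theta)p_b-p_g\,\}>0 .
$$

**Theorem 1.** *Consider any topology with $(1/\alpha)$-skewed traffic, $(p_g,p_b)$-separated drop probabilities and $K\le\theta\alpha$ failed links. Let $0<\delta<1$, and suppose that*

$$
(1-\theta)\,T_{\min}\ \ge\ \max\left\{\frac{\ln(2^{K+1}n/\delta)}{2\varepsilon^2},\ \frac{|c|}{\lambda\varepsilon}\right\}. \tag{2}
$$

*Then greedy search returns exactly $H^*$ with probability at least $1-\delta$.*

If $5p_g<p_b$, then $1-p_g/p_b>4/5$. So $\theta=1/2$ gives Theorem 2 of [5], and $\theta=4/5$ is also allowed. For fixed parameters, the threshold is $O(K+\log(n/\delta))$, which we have not tried to optimize. It places no upper bound on link loads or on the drop rates of failed links.

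The proof is in §A.1, and the idea is as follows. Take a good link $u$, and let $f$ be the failed link expected to drop the most of $u$'s packets. If the two links carry equal loads, skew keeps the loss rate seen on $u$ below about $p_g+\theta q_f$, while the rate seen on $f$ is at least about $q_f$. Both scores subtract the same $\mu$ per packet, so $f$ wins whenever $p_g<(1-\theta)q_f$. Unequal loads only widen the gap, because extra unshared packets lower the score of a good link and raise the score of a failed one.

The next result, proved in §A.2, shows the limits of the hypotheses. It is not used in the proof of Theorem 1.

**Proposition 1.** *Fix $p_g$, $p_b$ and $\rho$. In each case below, there are instances with $(1/\alpha)$-skewed traffic on which greedy search fails with probability tending to $1$ as $T_{\min}\to\infty$.*

*(a) For any $\alpha$: at most $\alpha/2$ links fail, $q_l>p_b$ on each failed link, and $q_l<p_g$ on each good link.*

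*(b) For any $\theta$ with $\frac{1-p_g/p_b}{1-p_g}<\theta\le1$, and any large enough integer $\alpha$: at most $\theta\alpha$ links fail, and the drop probabilities are $(p_g,p_b)$-separated.*

## 5 Related work

The closest work is [5], whose proof is the only earlier one we know. Flock also appears in Harsh's dissertation [4]; our comparison is with the arXiv version of [5]. From that paper we take the gain formula (1), the idea of charging a good link's losses to the failed links it overlaps, and the plan of showing that each step selects a failed link. Our addition is the comparison (6), which applies skew to both links of a pair and cancels $\mu$.

The counting step (3) is the classical argument of Kautz and Singleton [7] that a few sets with small pairwise overlaps cannot cover another. Tropp [8] analyzes orthogonal matching pursuit by showing that, under low coherence, a correct candidate wins each greedy step. Cai and Wang [3] treat the noisy case. Our proof follows the same pattern but uses none of their results.

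Among other localization systems, Sherlock [2] is an earlier likelihood-based design, and D-Pingmesh [9] is a recent one that also selects faults greedily. The voting scheme of 007 [1] has its own accuracy guarantee, which is specific to Clos topologies.

## 6 Conclusion

Flock's greedy search succeeds because every good link is outscored by the failed link that harms it most, until no failed link remains. Comparing these two links directly gives a short proof of the guarantee in [5], with weaker conditions on the parameters and an explicit packet threshold.

## A Proofs

### A.1 Proof of Theorem 1

We use Hoeffding's inequality [6]: if $d$ is a sum of $t\ge1$ independent $\{0,1\}$-valued variables, then $P[\,|d-Ed|\ge\varepsilon t\,]\le2e^{-2\varepsilon^2t}$.

**Concentration.** For $H\subseteq H^*$ with $h=|H|$, and $l\notin H$, skew gives

$$
t_l\ \ge\ T(l)-\sum_{l'\in H}T(l,l')\ \ge\ \frac{\alpha-h}{\alpha}\,T(l)\ \ge\ (1-\theta)T_{\min}. \tag{3}
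$$

There are at most $2^Kn$ such pairs $(H,l)$. By Hoeffding's inequality, a union bound and (2), with probability at least $1-\delta$ all of them satisfy $|d_l-Ed_l|<\varepsilon t_l$. Assume this from now on.

**Scores.** Fix $H\subseteq H^*$. A packet routed over a failed link $f$ is lost with probability at least $q_f$. A packet that avoids $H$ is lost with probability at most $p_g$ plus the sum of $q_f$ over the links $f\in H^*\setminus H$ on its route. So for every $f\in H^*\setminus H$ and every good link $u$,

$$
s_f>(q_f-\mu-\varepsilon)\,t_f, \tag{4}
$$

$$
s_u<(p_g-\mu+\varepsilon)\,t_u+\sum_{f\in H^*\setminus H}q_f\,T(f,u). \tag{5}
$$

The coefficient of $t_f$ is at least $\varepsilon$, and that of $t_u$ is at most $-\varepsilon$. Also, $\lambda\varepsilon t_l\ge|c|$ for every $l\notin H$, by (2) and (3).

**If $H=H^*$, the search stops.** The sum in (5) is empty, so every good link $u$ has gain $\lambda s_u+c<-\lambda\varepsilon t_u+c\le0$.

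**If $H\ne H^*$, the search adds a failed link.** By (4), every $f\in H^*\setminus H$ has gain $\lambda s_f+c>\lambda\varepsilon t_f+c\ge0$, so the search continues.

Given a good link $u$, choose $f\in H^*\setminus H$ maximizing $q_fT(f,u)$, and put $m=(\alpha-h)\,T(f,u)$. Skew gives $T(f,u)\le T(f)/\alpha$ and $T(f,u)\le T(u)/\alpha$, so (3) gives $m\le t_f$ and $m\le t_u$. The sum in (5) has $K-h\le\theta(\alpha-h)$ terms, so it is at most $\theta q_fm$. Therefore

$$
s_u\ <\ (p_g-\mu+\varepsilon+\theta q_f)\,m\ \le\ (q_f-\mu-\varepsilon)\,m\ <\ s_f. \tag{6}
$$

The outer inequalities follow from (5) and (4), using the signs of the coefficients to replace $t_u$ and $t_f$ by $m$. The middle one holds because $(1-\theta)q_f-p_g\ge2\varepsilon$. Hence no good link has the largest gain.

Starting from $\emptyset$, the search thus adds failed links until it reaches $H^*$, and then stops. ∎

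### A.2 Proof of Proposition 1

**(a)** Choose an integer $r\ge\max\{\alpha,2\}$, and choose $L\ge2$ with $1-(1-p_g/2)^L>p_b$. Take $L+1$ layers of $r$ nodes, with all links from each layer to the next. Send $N$ packets along every path from the first layer to the last. Each link lies on $r^{L-1}$ paths, and two distinct links share at most $r^{L-2}$, so the traffic is $(1/\alpha)$-skewed.

Let any set $H^*$ of at most $\alpha/2$ links fail, with drop probabilities above $p_b$. Give every good link drop probability $p_g/2$. Then every packet is lost with probability above $p_b>\mu$. At $H=H^*$, a good link $u$ has $t_u\ge T(u)/2$, by the count in (3). By (1) and the law of large numbers, its gain is positive with probability tending to $1$ as $N\to\infty$. In that event the search cannot stop at $H^*$.

**(b)** Take a node with one incoming good link $u$ and $K=\lfloor\theta\alpha\rfloor$ outgoing failed links. Set $q_u=p_g$, and $q_f=p_b$ for each failed link $f$. Send $N$ packets along each two-link route $(u,f)$, and add one-link packets until every link carries $\alpha N$ packets. The traffic is $(1/\alpha)$-skewed, and the drop probabilities are separated.

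At $H=\emptyset$, as $N\to\infty$, we have in probability

$$
\frac{d_u}{t_u}\to p_g+(1-p_g)\,p_b\,\frac K\alpha,
\qquad
\frac{d_f}{t_f}\to p_b+\frac{(1-p_b)\,p_g}{\alpha}.
$$

The condition on $\theta$ says that $p_g+(1-p_g)p_b\theta>p_b$. So for large $\alpha$ the first limit exceeds the second, and both exceed $\mu$. All links carry the same load, so by (1) the search selects $u$ first with probability tending to $1$. It never removes a link, so its output is not $H^*$. ∎
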